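\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\poly}{\textnormal{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Approximating Radial Functions with Depth 2 Networks:\\
One Univariate Polynomial Suffices}
\author{Claude}
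\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran, Eldan and Shamir proved that every $1$-Lipschitz radial function on
the unit ball of $\reals^d$ is uniformly $\epsilon$-close to a depth $2$
network of width $\exp(\Ocal(\epsilon^{-9}\log(d/\epsilon)))$. Venturi,
Jelassi, Ozuch and Bruna later gave a different proof, with $\epsilon^{-5}$ in
place of $\epsilon^{-9}$. Both arguments pass through an auxiliary network of
exponentials. We give a one-page proof which needs no such network, and which
yields width $\exp(\Ocal(\epsilon^{-2}\log(2d)))$ for the same class of
activations. It rests on the classical argument behind Hilbert's identity: a
polynomial in $\norm{\bx}^2$ is \emph{exactly} an average of one univariate
polynomial, evaluated along a small number of directions. As a separate
application of this averaging, we show that width
$d\cdot\exp(\Ocal(1/\epsilon))$ is also sufficient, which is the optimal
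dependence on $d$.
\end{abstract}

\section{Introduction}

Radial functions, namely those of the form $f(\bx)=\varphi(\norm{\bx})$, are
the standard examples for separating depth $2$ neural networks from depth $3$
networks \citep{eldan2016power,daniely2017depth,safran2017depth}. In these
separations, the Lipschitz constant of $f$, the radius of the domain or the
inverse of the accuracy $\epsilon$ grows with the dimension $d$.
\citet{safran2019depth} showed that such growth is necessary: if $f$ is radial
and $1$-Lipschitz, and $\epsilon$ is fixed, then some depth $2$ network
\begin{equation}\label{eq:network}
  N(\bx)=b_0+\sum_{i=1}^{w}v_i\,\sigma\p{\bw_i^\top\bx+b_i}
\end{equation}
of width $w=\poly(d)$ is within $\epsilon$ of $f$ on the whole ball
$B_d:=\{\bx\in\reals^d:\norm{\bx}\le1\}$.

Subsequent work has clarified what happens for other functions. For $L_2$
approximation under product distributions, polynomial width or less suffices
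for general Lipschitz targets \citep{hsu2021approximation,zhu2027depth},
although this does not give uniform approximation. For other distributions on
the ball, a non-radial Lipschitz target can force exponential width or weights
at constant accuracy \citep{safran2025depth}. As for the radial theorem itself,
we know of two proofs:
\begin{itemize}
\item \citet[Thm.~1]{safran2019depth} obtain width
$\exp(\Ocal(\epsilon^{-9}\log(d/\epsilon)))$. They compute the power series of
the mean of a random exponential neuron, approximate this mean by sampling, and
simulate the exponentials using $\sigma$. They then extract each monomial
$\norm{\bx}^{2k}$ from dilations of the series, by inverting a Vandermonde
matrix and estimating a tail, and combine the monomials into a Bernstein
polynomial.
\item \citet[Thm.~11 and Corollary~13]{venturi2022depth} obtain width
$\exp(\Ocal(\epsilon^{-5}\log(d/\epsilon)))$, as a special case of a theorem on
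compositions. This is the simplest earlier argument we are aware of. The inner
nonlinearities are approximated by trigonometric polynomials, and the outer one
by an algebraic polynomial. The composition is expanded into complex
exponentials, whose number, frequencies and coefficients must all be bounded,
and each exponential is then simulated using $\sigma$.
\end{itemize}
In both proofs, the radial polynomial is itself only approximated, and errors
made at one stage have to be followed through the later ones. This suggests the
following question:
\begin{quote}
\emph{Is there a direct passage from a radial polynomial to a depth $2$
network, with no intermediate approximation?}
\end{quote}

\textbf{Our Results.} We show that there is. For every polynomial $p$, there
is an explicit univariate polynomial $h$ such that $p(\norm{\bx}^2)$ equals a
convex combination of a few functions $h(\bu^\top\bx)$ with $\norm{\bu}=1$.
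Only two approximations are therefore needed, both in one variable:
$\varphi(r)$ by $p(r^2)$, and $h$ by a network. A convex combination does not
amplify errors, so accuracy $\epsilon/2$ is enough for each. This proves the
theorem of \citet{safran2019depth} in full, with the smaller width
$\exp(\Ocal(\epsilon^{-2}\log(2d)))$ (see \thmref{thm:main}). Beyond elementary
probability, the proof uses only Carath\'eodory's theorem on convex hulls. With
a few more standard tools, the same averaging gives width
$d\cdot\exp(\Ocal(1/\epsilon))$ (see \thmref{thm:linear}). This second result
plays no part in the proof of the first.

The ingredients are classical. Writing $\norm{\bx}^{2k}$ as a finite positive
combination of powers of linear forms is Hilbert's identity, from his solution
of Waring's problem \citep{hilbert1909beweis}. We borrow its well-known proof
by spherical averaging and Carath\'eodory's theorem (see
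\citealp{reznick1992sums,barvinok2002course}), which is closely related to the
cubature theorem of \citet{tchakaloff1957formules}. Averaging over random
directions, and using Bernstein polynomials with a bound on their coefficients,
both appear in \citet{safran2019depth}. The spherical moments by which we divide
are used by \citet{bortolotto2026depth} to prove lower bounds. Our contribution
is the observation that Hilbert's argument, applied to the whole polynomial at
once, replaces all the multivariate analysis in the earlier proofs. It relies
on rotational symmetry, so it does not recover the more general theorem of
\citet{venturi2022depth}.

\section{Main Results}

We state the two theorems and outline their proofs here, leaving the details to
\secref{sec:proofs}.

\subsection{Approximation with Width $\poly(d)$ Networks}

Our requirement on the activation is the one made by \citet{safran2019depth}.
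It is due to \citet{eldan2016power}, and holds for ReLU and for the usual
sigmoidal activations.

\begin{assumption}\label{asm:activation}
There is a constant $c_\sigma\ge1$ with the following property. Whenever
$\psi:\reals\to\reals$ is $L$-Lipschitz and constant outside $[-R,R]$, and
$\delta>0$, some univariate network
$g(t)=a+\sum_{i=1}^{m}\alpha_i\sigma(\beta_it-\gamma_i)$ of width
$m\le c_\sigma RL/\delta$ satisfies
$\sup_{t\in\reals}\abs{g(t)-\psi(t)}\le\delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{asm:activation}, let $d\ge1$ and
$\epsilon\in(0,1/2)$, and let $f(\bx)=\varphi(\norm{\bx})$ be $1$-Lipschitz on
$B_d$. Then some network $N$ as in \eqref{eq:network}, of width
$w\le c_\sigma(3d)^{15/\epsilon^2}$, satisfies
\[
  \sup_{\bx\in B_d}\abs{N(\bx)-f(\bx)}\le\epsilon.
\]
\end{theorem}

For $\epsilon\ge1/2$ no hidden neuron is needed, since the constant
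$\varphi(1/2)$ is within $1/2$ of $f$. For $\epsilon<1/2$ we have
$3d\le(d/\epsilon)^2$, so the width is
$\exp(\Ocal(\epsilon^{-2}\log(d/\epsilon)))$, with an implied constant
depending only on $\sigma$. Thus \thmref{thm:main} implies
\citet[Thm.~1]{safran2019depth} for all $d$ and $\epsilon$. The proof has three
steps:
\begin{itemize}
\item Averaging $(\bu^\top\bx)^{2k}$ over the unit sphere gives a multiple of
$\norm{\bx}^{2k}$. Rescaling the coefficients of $p$ therefore gives a
polynomial $h$ for which $h(\bu^\top\bx)$ averages to $p(\norm{\bx}^2)$. By a
dimension count, few directions suffice (\lemref{lem:ridge}).
\item We take $p$ to be the Bernstein polynomial of $s\mapsto\varphi(\sqrt{s})$
(\lemref{lem:bernstein}).
\item We apply Assumption~\ref{asm:activation} once, to $h$, and use the
resulting network in every direction.
\end{itemize}

\subsection{Approximation with Width $\Ocal(d)$ Networks}

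The exponent of $d$ in \thmref{thm:main} depends on $\epsilon$, as it does in
the two earlier bounds. Our second result removes this dependence. To our
knowledge, it is new.

\begin{theorem}\label{thm:linear}
There is a universal constant $C$ such that \thmref{thm:main} also holds with
width $w\le c_\sigma\,d\exp(C/\epsilon)$.
\end{theorem}

The factor $d$ is necessary, for every activation. If $w<d$, then some unit
vector $\bx$ is orthogonal to all the $\bw_i$. Hence $N(\bx)=N(\mathbf{0})$,
and $N$ has error at least $1/2$ for the target $f(\bx)=\norm{\bx}$. For each
fixed $\epsilon<1/2$, the worst-case width is therefore $\Theta(d)$.

To prove \thmref{thm:linear}, we average over Gaussian vectors, which makes $h$
independent of $d$. We also use Jackson's theorem in place of Bernstein
polynomials, and sampling in place of Carath\'eodory's theorem.

\section{Proofs}\label{sec:proofs}

The function $\varphi(r)=f(r,0,\dots,0)$ is $1$-Lipschitz on $[0,1]$. Since a
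constant can be absorbed into $b_0$, we assume throughout that $\varphi(0)=0$,
and hence $\abs{\varphi}\le1$.

\subsection{Proof of \thmref{thm:main}}

We use Carath\'eodory's theorem \citep[Chapter~I]{barvinok2002course}: if $K$
is a compact subset of a $D$-dimensional real vector space, then its convex
hull is compact, and each point of the hull is a convex combination of at most
$D+1$ points of $K$. Being closed and convex, the hull contains the mean of any
random element of $K$.

\begin{lemma}\label{lem:ridge}
Let $p(s)=\sum_{k=0}^na_ks^k$. There exist an even univariate polynomial $h$,
unit vectors $\bu_1,\dots,\bu_M$ with $M\le2(2d)^{2n}$, and weights
$\lambda_j\ge0$ with sum $1$, such that
\begin{equation}\label{eq:ridge}
  p\p{\norm{\bx}^2}=\sum_{j=1}^M\lambda_j\,h\p{\bu_j^\top\bx}
  \qquad\text{for all }\bx\in\reals^d.
\end{equation}
Moreover, $\abs{h'}\le2nd^n\sum_k\abs{a_k}$ on $[-1,1]$.
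\end{lemma}

\begin{proof}
Let $U=(U_1,\dots,U_d)$ be uniform on the unit sphere, and define
\begin{equation}\label{eq:h}
  m_k=\E\left[U_1^{2k}\right],\qquad h(t)=\sum_{k=0}^n\frac{a_k}{m_k}\,t^{2k}.
\end{equation}
Jensen's inequality gives $m_k\ge\p{\E[U_1^2]}^k=d^{-k}$, and the bound on $h'$
follows. By symmetry, $U^\top\bx$ has the same distribution as
$\norm{\bx}U_1$, so
\begin{equation}\label{eq:mean}
  \E\left[h\p{U^\top\bx}\right]=\sum_{k=0}^na_k\norm{\bx}^{2k}
  =p\p{\norm{\bx}^2}.
\end{equation}
As $\bu$ ranges over the sphere, the polynomials $\bx\mapsto h(\bu^\top\bx)$
form a compact subset $K$ of the space of polynomials of degree at most $2n$ in
$d$ variables. This space has dimension at most $(d+1)^{2n}\le(2d)^{2n}$. By
\eqref{eq:mean}, the polynomial $p(\norm{\bx}^2)$ is the mean of a random
element of $K$, so Carath\'eodory's theorem gives \eqref{eq:ridge}.
\end{proof}

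The next lemma is the argument of \citet{bernstein1912demonstration}, carried
out in the variable $s=r^2$.

\begin{lemma}\label{lem:bernstein}
For every $n\ge1$ there is a polynomial $p(s)=\sum_{k=0}^na_ks^k$ with
$\sum_k\abs{a_k}\le3^n$, such that $\abs{p(r^2)-\varphi(r)}\le1/\sqrt{n}$ for
all $r\in[0,1]$.
\end{lemma}

\begin{proof}
Take
\[
  p(s)=\sum_{j=0}^n\varphi\p{\sqrt{j/n}}\binom{n}{j}s^j(1-s)^{n-j}.
\]
The absolute values of the coefficients of $s^j(1-s)^{n-j}$ sum to $2^{n-j}$,
so $\sum_k\abs{a_k}\le\sum_j\binom{n}{j}2^{n-j}=3^n$. We have
$p(0)=\varphi(0)$. For $r>0$, let $nX$ be binomial with parameters $n$ and
$r^2$. Then $p(r^2)=\E[\varphi(\sqrt{X})]$, and $X$ has mean $r^2$ and variance
at most $r^2/n$. Hence
\[
  \abs{p(r^2)-\varphi(r)}\le\E\abs{\sqrt{X}-r}
  =\E\,\frac{\abs{X-r^2}}{\sqrt{X}+r}
  \le\frac{\sqrt{\operatorname{Var}(X)}}{r}\le\frac{1}{\sqrt{n}}.\qedhere
\]
\end{proof}

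\begin{proof}[Proof of \thmref{thm:main}]
Let $n=\ceil{4/\epsilon^2}$, take $p$ from \lemref{lem:bernstein}, and apply
\lemref{lem:ridge} to it. The function $t\mapsto h(\min\{\abs{t},1\})$ equals
$h$ on $[-1,1]$, is constant elsewhere, and is $2n(3d)^n$-Lipschitz.
Assumption~\ref{asm:activation} thus gives a univariate network $g$, of width
at most $4c_\sigma n(3d)^n/\epsilon$, with $\abs{g-h}\le\epsilon/2$ on
$[-1,1]$. Define the depth $2$ network
\[
  N(\bx)=\sum_{j=1}^M\lambda_j\,g\p{\bu_j^\top\bx}.
\]
For $\bx\in B_d$, every $\bu_j^\top\bx$ lies in $[-1,1]$, so by
\eqref{eq:ridge},
\[
  \abs{N(\bx)-f(\bx)}
  \le\sum_{j=1}^M\lambda_j\abs{(g-h)\p{\bu_j^\top\bx}}
  +\abs{p\p{\norm{\bx}^2}-\varphi(\norm{\bx})}
  \le\frac{\epsilon}{2}+\frac{1}{\sqrt{n}}\le\epsilon.
\]
Since $16\le n\le5/\epsilon^2$ and $8n/\epsilon\le4n^{3/2}\le2^n$, the width of
$N$ is at most
\[
  2(2d)^{2n}\cdot\frac{4c_\sigma n(3d)^n}{\epsilon}
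  \le c_\sigma\p{24d^3}^n\le c_\sigma(3d)^{15/\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{Proof of \thmref{thm:linear}}

Here we cite two further standard results. The first is Jackson's theorem
\citep[Chapter~1]{rivlin1969introduction}: for every $m\ge1$, a $1$-Lipschitz
function on $[-1,1]$ is uniformly within $6/m$ of a polynomial of degree at
most $m$. The second combines the symmetrization and contraction inequalities
\citep[Lemma~6.3 and Thm.~4.12]{ledoux1991probability}: if $\psi$ is bounded
and $L$-Lipschitz, $G,G_1,\dots,G_M$ are i.i.d.\ integrable random vectors in
$\reals^d$, and $\xi_1,\dots,\xi_M$ are uniform signs independent of each other
and of these vectors, then
\begin{equation}\label{eq:sampling}
  \E\sup_{\bx\in B_d}\abs{\frac1M\sum_{j=1}^M\psi\p{G_j^\top\bx}
  -\E\left[\psi\p{G^\top\bx}\right]}
  \le4L\,\E\norm{\frac1M\sum_{j=1}^M\xi_jG_j}.
\end{equation}
(The two inequalities are applied to $\psi-\psi(0)$, and each contributes a
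factor of $2$.) \citet{safran2019depth} sample their exponential neurons by the
same Rademacher argument. We take $G$ to be standard Gaussian, so the right
side of \eqref{eq:sampling} is at most $4L\sqrt{d/M}$.

\begin{proof}[Proof of \thmref{thm:linear}]
Let $n=\ceil{12/\epsilon}$. Applying Jackson's theorem to $\varphi(\abs{r})$
with $m=2n$, and keeping the even part, we get $P(r)=\sum_{k=0}^na_kr^{2k}$
with
\begin{equation}\label{eq:jackson}
  \sup_{r\in[-1,1]}\abs{P(r)-\varphi(\abs{r})}\le\frac3n\le\frac{\epsilon}{4}.
\end{equation}
Expand $P=\sum_{j=0}^{2n}c_jT_j$ in Chebyshev polynomials. The $c_j$ are the
cosine coefficients of $P(\cos\theta)$, which is bounded by $2$, so
$\abs{c_j}\le4$. By the recurrence $T_{j+1}(r)=2rT_j(r)-T_{j-1}(r)$, the
absolute values of the coefficients of $T_j$ sum to at most $3^j$. Therefore
$\sum_k\abs{a_k}\le4\sum_{j=0}^{2n}3^j\le6\cdot9^n$.

Define $h$ by \eqref{eq:h}, now with the Gaussian moments
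$m_k=1\cdot3\cdots(2k-1)$ and $m_0=1$. As in \eqref{eq:mean}, we have
$\E[h(G^\top\bx)]=P(\norm{\bx})$. Let $R=\sqrt{72n}$ and
$\psi(t)=h(\min\{\abs{t},R\})$. Since $R^{2k}/m_k\le R^{2k}/k!\le e^{R^2}$, the
function $\psi$ is $L$-Lipschitz with $L=12n\,9^ne^{72n}$. It differs from $h$
only where $\abs{t}>R$, and so for all $t$,
\[
  \abs{\psi(t)-h(t)}\le\sum_{k=0}^n\frac{\abs{a_k}}{m_k}\,t^{2k}
  \p{\frac{t}{R}}^{2n}.
\]
We substitute $t=G^\top\bx$ with $\bx\in B_d$ and take expectations. Using
$m_{k+n}/m_k\le(4n)^n$ for $k\le n$, we obtain
\begin{equation}\label{eq:truncation}
  \abs{\E\left[\psi\p{G^\top\bx}\right]-P(\norm{\bx})}
  \le6\cdot9^n\p{\frac{4n}{R^2}}^n=\frac{6}{2^n}\le\frac3n
  \le\frac{\epsilon}{4}.
\end{equation}

Next, let $M=d\ceil{(16L/\epsilon)^2}$. By \eqref{eq:sampling}, there are
vectors $\bu_1,\dots,\bu_M\in\reals^d$ with
\begin{equation}\label{eq:sampled}
  \sup_{\bx\in B_d}\abs{\frac1M\sum_{j=1}^M\psi\p{\bu_j^\top\bx}
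  -\E\left[\psi\p{G^\top\bx}\right]}\le\frac{\epsilon}{4}.
\end{equation}
Assumption~\ref{asm:activation} gives a univariate network $g$, of width at
most $4c_\sigma RL/\epsilon$, with $\abs{g-\psi}\le\epsilon/4$ on all of
$\reals$. Together with Equations (\ref{eq:jackson}), (\ref{eq:truncation}) and
(\ref{eq:sampled}), this shows that $N(\bx)=\frac1M\sum_jg(\bu_j^\top\bx)$ is
within $\epsilon$ of $f$ on $B_d$. Its width is at most
$4c_\sigma MRL/\epsilon$. Each of $M/d$, $R$, $L$ and $1/\epsilon$ is
$\exp(\Ocal(1/\epsilon))$ with a universal implied constant, which gives the
stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barvinok(2002)]{barvinok2002course}
A.~Barvinok.
\newblock \emph{A Course in Convexity}.
\newblock American Mathematical Society, 2002.

\bibitem[Bernstein(1912)]{bernstein1912demonstration}
S.~Bernstein.
\newblock D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul
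des probabilit\'es.
\newblock \emph{Communications of the Kharkov Mathematical Society}, 13:1--2,
1912.

\bibitem[Bortolotto et~al.(2026)]{bortolotto2026depth}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira.
\newblock Depth separation for neural networks under Gaussian measure.
\newblock arXiv:2610.28800, 2026.

\bibitem[Daniely(2017)]{daniely2017depth}
A.~Daniely.
\newblock Depth separation for neural networks.
\newblock In \emph{Conference on Learning Theory}, pages 690--696, 2017.

\bibitem[Eldan and Shamir(2016)]{eldan2016power}
R.~Eldan and O.~Shamir.
\newblock The power of depth for feedforward neural networks.
\newblock In \emph{Conference on Learning Theory}, pages 907--940, 2016.

\bibitem[Hilbert(1909)]{hilbert1909beweis}
D.~Hilbert.
\newblock Beweis f\"ur die Darstellbarkeit der ganzen Zahlen durch eine feste
Anzahl $n$-ter Potenzen (Waringsches Problem).
\newblock \emph{Mathematische Annalen}, 67:281--300, 1909.

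\bibitem[Hsu et~al.(2021)]{hsu2021approximation}
D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis.
\newblock On the approximation power of two-layer networks of random ReLUs.
\newblock In \emph{Conference on Learning Theory}, pages 2423--2461, 2021.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991probability}
M.~Ledoux and M.~Talagrand.
\newblock \emph{Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem[Reznick(1992)]{reznick1992sums}
B.~Reznick.
\newblock Sums of even powers of real linear forms.
\newblock \emph{Memoirs of the American Mathematical Society}, 96(463), 1992.

\bibitem[Rivlin(1969)]{rivlin1969introduction}
T.~J. Rivlin.
\newblock \emph{An Introduction to the Approximation of Functions}.
\newblock Blaisdell, 1969.

\bibitem[Safran and Shamir(2017)]{safran2017depth}
I.~Safran and O.~Shamir.
\newblock Depth-width tradeoffs in approximating natural functions with neural
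networks.
\newblock In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Safran et~al.(2019)]{safran2019depth}
I.~Safran, R.~Eldan, and O.~Shamir.
\newblock Depth separations in neural networks: What is actually being
separated?
\newblock In \emph{Conference on Learning Theory}, pages 2664--2666, 2019.
Full version: arXiv:1904.06984.

\bibitem[Safran et~al.(2025)]{safran2025depth}
I.~Safran, D.~Reichman, and P.~Valiant.
\newblock Depth separations in neural networks: Separating the dimension from
the accuracy.
\newblock In \emph{Conference on Learning Theory}, pages 5108--5142, 2025.

\bibitem[Tchakaloff(1957)]{tchakaloff1957formules}
V.~Tchakaloff.
\newblock Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs.
\newblock \emph{Bulletin des Sciences Math\'ematiques}, 81:123--134, 1957.

\bibitem[Venturi et~al.(2022)]{venturi2022depth}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna.
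\newblock Depth separation beyond radial functions.
\newblock \emph{Journal of Machine Learning Research}, 23(122):1--56, 2022.
arXiv:2102.01621.

\bibitem[Zhu and Ren(2027)]{zhu2027depth}
Z.~Zhu and J.~Ren.
\newblock Depth separation and sharp approximation bounds under product
distributions.
\newblock arXiv:2612.41251, 2027.

\end{thebibliography}

\end{document}
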